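# On the Complexity of $\ell_1$-Norm Matrix Approximation in Corank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gillis and Vavasis proved that low-rank approximation in the component-wise $\ell_1$-norm ($\ell_1$-LRA) is NP-hard in rank one. For an $m\times n$ matrix, rank $\min(m,n)-1$ is solvable by linear programming, and they asked about rank $\min(m,n)-2$. We show that this case is strongly NP-hard and complete for the existential theory of the reals, even for square matrices. It follows that $\ell_1$-LRA of $n\times n$ matrices is NP-hard for every efficiently computable rank $1\le r(n)\le n-2$. We also determine how far these lower bounds can be strengthened. For fixed $k\ge2$, rank $\min(m,n)-k$ admits a polynomial-time $(1+\varepsilon)$-approximation with exponent $O(\varepsilon^{-(k-1)/2})$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor.

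## 1 Introduction

Given $M\in\mathbb Q^{m\times n}$ and an integer $r$, $\ell_1$-LRA asks for the cheapest correction that brings the rank of $M$ down to $r$:
$$\operatorname{opt}_r(M)=\min_{E\in\mathbb R^{m\times n}}\ \|E\|_1=\sum_{i,j}|E_{ij}|\quad\text{such that}\quad \operatorname{rank}(M-E)\le r.$$
It is a standard model for robust principal component analysis. The decision version asks whether $\operatorname{opt}_r(M)$ is at most a given rational number. We call $k=\min(m,n)-r$ the *corank*. We write $\|X\|_\infty$ for the largest absolute entry of $X$, and $\|\cdot\|_2$ for the Euclidean and spectral norms.

Earlier work treats the two ends of the range of $r$.

- *Small rank.* Gillis and Vavasis [9] proved NP-hardness for $r=1$ and extended it to larger ranks with block diagonal matrices. Song, Woodruff and Zhong [15] gave approximation algorithms and hardness of approximation, also starting from rank one. Ban et al. [4] gave an approximation scheme for fixed rank. In the hard instances of [9, 15], the corank grows with the input.
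- *Small corank.* Corank one is NP-hard for the component-wise $\ell_\infty$-norm [14]. For the $\ell_1$-norm it reduces to linear programming [8], because it suffices to modify one row when $m\le n$.

**Example 1.** For an invertible $n\times n$ matrix, corank one has a closed form: $\operatorname{opt}_{n-1}(M)=1/\|M^{-1}\|_\infty$. Indeed, $Mx=Ex$ implies $\|x\|_\infty\le\|M^{-1}\|_\infty\|E\|_1\|x\|_\infty$. Conversely, subtracting $1/(M^{-1})_{ji}$ from the single entry $M_{ij}$ makes $M$ singular.

Gillis and Vavasis [9, Section 5] left open the complexity for other ranks depending on the dimensions, and singled out corank two. To our knowledge, the problem was not known to be hard for any fixed corank.

Some other rank problems are complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. This class contains NP. Examples are rank-constrained optimization [5] and rank minimization by diagonal perturbations, studied by Tunçel, Vavasis and Xu [16]. Like [16], we work with diagonal perturbations and Schur complements. Our problem, however, does not restrict the perturbation, and a square matrix has corank two as soon as it satisfies four equations locally. Almost all of the instance must therefore be encoded in the objective.

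### 1.1 Contribution and outline of the paper

In Section 2, we construct matrices for which off-diagonal corrections are penalized, and prove that corank two is strongly NP-hard (Theorem 1). This answers the question of [9]. In Section 3, we prove that corank two is $\exists\mathbb R$-complete (Theorem 2), so it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. In Section 4, we give an approximation scheme for every fixed corank (Theorem 3) and a matching lower bound on its exponent (Theorem 4). In Section 5, we treat all intermediate ranks (Theorem 5).

## 2 Corank two and diagonal perturbations

Fix an integer $T\ge1$, and let $\gamma=1/(5T^2)$ and $\delta=\gamma/18$. For $0\le t\le T$, put $\tau_t=t/(2T)$ and
$$p_t=\frac{(1-\tau_t^2,\ 2\tau_t)^\top}{1+\tau_t^2},\qquad q_t=\frac{(-2\tau_t,\ 1-\tau_t^2)^\top}{1+\tau_t^2}.$$
We call the orthonormal basis $(p_t,q_t)$ *frame $t$*. The vectors $p_t$ lie on the arc from $(1,0)$ to $(3/5,4/5)$, and
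$$1-p_t^\top p_{t'}=\frac{2(\tau_t-\tau_{t'})^2}{(1+\tau_t^2)(1+\tau_{t'}^2)}.$$
Hence, for $t\ne t'$,
$$\tfrac35\le p_t^\top p_{t'}=q_t^\top q_{t'}\le1-\gamma,\qquad \sqrt\gamma\le|p_t^\top q_{t'}|\le\tfrac45\le 1-\gamma. \tag{2.1}$$
Frames $0$ and $T$ will serve as slack variables.

**Lemma 1.** *A symmetric $2\times2$ matrix $Y$ with $\min(Y_{11},Y_{22})\ge\frac43|Y_{12}|$ is a nonnegative combination of $p_0p_0^\top$, $q_0q_0^\top$, $p_Tp_T^\top$ and $q_Tq_T^\top$.*

*Proof.* Subtract $\frac{25}{12}|Y_{12}|$ times $p_Tp_T^\top$ if $Y_{12}\ge0$, and times $q_Tq_T^\top$ otherwise. What remains is diagonal and nonnegative. ∎

Let $s=2T+2$, and let $U\in\mathbb Q^{s\times2}$ have rows $p_0^\top,q_0^\top,\dots,p_T^\top,q_T^\top$. Our instances depend on two further matrices: $Q\in\mathbb Q^{s\times s}$ with $\|Q\|_\infty\le\delta$, and an invertible $C\in\mathbb Q^{2\times2}$ with trace $2$. They have order $n=2s$ and are given by
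$$M=\begin{pmatrix}0&\delta^{-1}I\\ \delta^{-1}I&-\delta^{-2}\,(UC^{-1}U^\top+Q)\end{pmatrix}. \tag{2.2}$$
Call $E$ *feasible* if $\operatorname{rank}(M-E)\le n-2$. Let $\mathcal D$ be the set of nonnegative diagonal $s\times s$ matrices of trace at most $3$. For $D\in\mathcal D$, define
$$\tilde D=\begin{pmatrix}D&0\\0&0\end{pmatrix},\qquad \Phi(D)=U^\top D(I-QD)^{-1}U,\qquad \psi(D)=\operatorname{tr}D-\operatorname{tr}\Phi(D).$$

**Lemma 2.**

*(a) For $D\in\mathcal D$, the matrix $\tilde D$ is feasible if and only if $\Phi(D)=C$. In that case $\|\tilde D\|_1=2+\psi(D)$.*

*(b) For every feasible $E$ with $\|E\|_1\le3$, there is $D\in\mathcal D$ such that*
$$\|E\|_1\ge2+\psi(D)+\tfrac\gamma2\|E-\tilde D\|_1.$$

*Proof.* Direct multiplication gives
$$M^{-1}=\tilde UC^{-1}\tilde U^\top+\tilde Q,\qquad \tilde U=\begin{pmatrix}U\\0\end{pmatrix},\qquad \tilde Q=\begin{pmatrix}Q&\delta I\\ \delta I&0\end{pmatrix}.$$
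Let $\|E\|_1\le3$. The absolute row sums of $\tilde QE$ are at most $3\delta<1$, so $I-\tilde QE$ is invertible. We can write $I-M^{-1}E=(I-\tilde QE)(I-XY)$ with $X=(I-\tilde QE)^{-1}\tilde UC^{-1}$ and $Y=\tilde U^\top E$. The kernels of $I-XY$ and $I_2-YX$ have the same dimension. Therefore $E$ is feasible if and only if
$$\sum_{h\ge0}\tilde U^\top E(\tilde QE)^h\,\tilde U=C. \tag{2.3}$$
For $E=\tilde D$ the left-hand side is $\Phi(D)$, which proves (a).

For (b), let $u_i^\top$ be the rows of $\tilde U$. Taking traces in (2.3) gives
$$2=\sum_{i,j}E_{ij}\,u_i^\top u_j+g(E),\qquad g(E)=\sum_{h\ge1}\operatorname{tr}\big(\tilde U^\top E(\tilde QE)^h\tilde U\big).$$
For all conformable matrices $X,Y,Z$,
$$\|XZY\|_1\le\|X\|_1\|Z\|_\infty\|Y\|_1,\qquad |\operatorname{tr}(\tilde U^\top X\tilde U)|\le\|X\|_1. \tag{2.4}$$
Changing one factor $E$ at a time shows that, on the ball $\|E\|_1\le3$, the function $g$ is Lipschitz for $\|\cdot\|_1$ with constant $\sum_{h\ge1}(h+1)(3\delta)^h\le9\delta=\gamma/2$.

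Set $D_{ii}=\max(E_{ii},0)$ for $i\le s$. By (2.1), every entry satisfies
$$|E_{ij}|\ge E_{ij}\,u_i^\top u_j+\gamma|E_{ij}-\tilde D_{ij}|.$$
Summing gives $\|E\|_1\ge2-g(E)+\gamma\|E-\tilde D\|_1$. Since $g(\tilde D)=-\psi(D)$, the Lipschitz bound completes the proof. ∎

**Theorem 1.** *$\ell_1$-LRA of symmetric $n\times n$ matrices with $r=n-2$ is strongly NP-hard. It is also NP-hard to approximate within a factor $1+cn^{-4}$, for an absolute constant $c>0$.*

*Proof.* We reduce from CLIQUE. Consider a graph on the vertices $1,\dots,T-1$ with adjacency matrix $\Gamma$, and an integer $2\le\kappa<T$. By the Motzkin–Straus theorem [13], the maximum of $d^\top\Gamma d$ over the unit simplex is $1-1/\kappa^*$, where $\kappa^*$ is the clique number.

Let $S_{ij}=\Gamma_{ij}-1+1/(\kappa-1)$, $\alpha=10^{-4}T^{-2}$ and $C=I$. For vertices $i,j$, put $\alpha S_{ij}/(p_i^\top p_j)$ in the entry of $Q$ indexed by $(p_i,p_j)$. All other entries are zero. Then $Q$ and $M$ are symmetric, and $\|Q\|_\infty\le2\alpha\le\delta$.

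For $D\in\mathcal D$, let $d$ list the entries of $D$ indexed by $p_1,\dots,p_{T-1}$. Expanding $\Phi$ and using (2.4) gives
$$|\psi(D)+\alpha\,d^\top Sd|\le\sum_{h\ge2}3(6\alpha)^h\le200\alpha^2.$$

Suppose there is no clique of size $\kappa$. Then $d^\top Sd\le0$ for all $d\ge0$, and Lemma 2(b) gives
$$\operatorname{opt}_{n-2}(M)\ge2-200\alpha^2.$$

Suppose there is such a clique. Let $d$ equal $1/(4\kappa)$ on it and zero elsewhere, so that
$$d^\top Sd=\frac1{16\kappa(\kappa-1)}\ge625\alpha.$$
Let $D'$ be the diagonal matrix with only these entries. Then $\Phi(D')$ is symmetric, with entries at most $\frac14(1-\alpha/2)^{-1}\le\frac13$ in absolute value. Apply Lemma 1 to $I-\Phi(D')$, and insert the coefficients into frames $0$ and $T$ of $D'$ to obtain $D$. The corresponding rows and columns of $Q$ vanish, so $\Phi(D)=I$. Also $\operatorname{tr}D\le\frac14+\frac83<3$. By Lemma 2(a),
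$$\operatorname{opt}_{n-2}(M)\le2-425\alpha^2.$$

The gap is of order $n^{-4}$, and the entries of $M$ are $O(n^4)$. Rounding them to multiples of $\alpha^2/n^2$ changes the optimal value by at most $\alpha^2$. After scaling, we obtain a hard instance with polynomially bounded integer entries. ∎

**Remark 1** ($\ell_0$-LRA). For square matrices and fixed corank $k$, the least *number* of entries to change is computable in polynomial time. It is at most $k^2$, since one can alter the block complementary to an invertible submatrix of order $n-k$. For each support of size at most $k^2$, feasibility is the vanishing of one coefficient of the characteristic polynomial of $(M-E)^\top(M-E)$. This is an equation of bounded degree in a bounded number of unknowns. In this regime, replacing $\ell_0$ by its convex surrogate turns a tractable problem into an NP-hard one.

## 3 The existential theory of the reals and corank-two $\ell_1$-LRA

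The proof of Theorem 1 discards the higher-order terms of $\psi$. To encode polynomial equations exactly, we now make $\psi$ nonnegative with a prescribed zero set.

The problem ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1]. Introduce a variable $x_0$ for the constant $1$, slack variables for the bounds, and the equation $x_0x_0=1$. This gives the following form, in which every solution has all coordinates at most $2$.

> **(P1)** Given an integer matrix $L$ and a nonempty set $P$ of index pairs, is there $x=(x_0,\dots,x_\nu)\ge0$ with $x_0=1$, $Lx=0$ and $x_ix_j=1$ for all $(i,j)\in P$?

Let $T=2(\nu+1)+2|P|+1$, $\rho=\delta/2$ and $\xi=1/(9T)$. Divide the frames $1,\dots,T-1$ into pairs of *twins*, and write $\bar t$ for the twin of $t$. Each variable $i$ receives a pair of *variable frames* $v_i,\bar v_i$. Each element of $P$ receives a pair of *product frames*.

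For $D\in\mathcal D$, let $a_t,b_t$ be its entries indexed by $p_t,q_t$. Call $D$ *consistent* if there is $x\ge0$ such that

- $(a_t,b_t)=(x_i,x_i)$ on both frames of each variable $i$;
- $(a_t,b_t)=(x_i,x_j)$ on both frames of each $(i,j)\in P$;
- $Lx=0$, and $x_ix_j=\xi x_0$ for all $(i,j)\in P$.

Let $R\in\mathbb Q^{s\times s}$ have the entry $\rho$ in position $(p_t,q_t)$ for each product frame $t$, and zeros elsewhere. Since $RDR=0$,
$$G:=D(I-RD)^{-1}=D+DRD.$$
Thus $U^\top GU=\sum_tX_t$, where
$$X_t=a_tp_tp_t^\top+b_tq_tq_t^\top+\begin{cases}\rho\,a_tb_t\,p_tq_t^\top&\text{if $t$ is a product frame,}\\0&\text{otherwise.}\end{cases}$$
The last term has trace zero. This makes the product $a_tb_t$ available without affecting the objective.

**Lemma 3.** *One can compute in polynomial time rational matrices $A,B$ of the same shape, with $s$ rows, and an integer $K'\ge1$ with the following property. For every $D\in\mathcal D$, there is $\omega\ge0$, equal to zero if and only if $D$ is consistent, such that $F=U^\top GA$ and $H=U^\top G^\top B$ satisfy*
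$$\operatorname{tr}(FH^\top)\ge\omega^2/2,\qquad \|F\|_F\,\|H\|_F\le K'\omega^2.$$

*Proof.* Given $w_0,\dots,w_T\in\mathbb Q^2$, the vector $w$ with entries $p_t^\top w_t,\ q_t^\top w_t$ satisfies
$$U^\top Gw=\sum_tX_tw_t,\qquad U^\top G^\top w=\sum_tX_t^\top w_t.$$
We can therefore specify $A$ and $B$ by listing pairs $(f,h)$ of expressions of these two forms, to be used as corresponding columns of $F$ and $H$. There are three types of pairs. Let $\Sigma_l$ be the sum of $f^\top h$ over type $l$. Put $x_i=a_{v_i}$ and $Z_i=X_{v_i}$.

**Type 1.** Take $f=h$ to be each column of the symmetric matrices $X_{v_i}-X_{\bar v_i}$ and $\sum_iL_{li}Z_i$, for all variables $i$ and all rows $l$ of $L$. Write $\Sigma_1=\omega_1^2$ with $\omega_1\ge0$. For $v=v_i$,
$$p_{\bar v}^\top(X_v-X_{\bar v})q_{\bar v}=(b_v-a_v)(p_{\bar v}^\top q_v)(q_v^\top q_{\bar v}).$$
By (2.1),
$$\|Z_i-x_iI\|_2=|b_v-a_v|\le4T\omega_1. \tag{3.1}$$

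For a product frame $t$ belonging to $(i,j)$, put
$$\sigma_t=a_t-x_i,\qquad\sigma'_t=b_t-x_j,\qquad\zeta_t=\rho(a_tb_t-\xi x_0).$$
Define nonnegative numbers $\omega_2,\omega_3,\omega$ by
$$\omega_2^2=\sum_t(\sigma_t^2+\sigma_t'^2),\qquad\omega_3^2=\sum_t\zeta_t^2,\qquad\omega^2=\omega_1^2+\omega_2^2+\omega_3^2.$$
By (3.1), $\omega=0$ exactly when $D$ is consistent. Consider the vectors
$$\begin{aligned}
f_t&=(X_t-Z_i)p_t&&\simeq\ \sigma_tp_t,\\
f'_t&=(X_t-Z_j)q_t-\rho\xi Z_0p_t&&\simeq\ \sigma'_tq_t+\zeta_tp_t,\\
h_t&=(X_t^\top-Z_i)p_t-\rho\xi Z_0q_t&&\simeq\ \sigma_tp_t+\zeta_tq_t,\\
h'_t&=(X_t^\top-Z_j)q_t&&\simeq\ \sigma'_tq_t.
\end{aligned}$$
Here $\simeq$ means that the difference has norm at most $5T\omega_1$, which follows from (3.1). The right-hand sides have norm at most $\omega$, so the left-hand sides have norm at most $6T\omega$. Let $K=106T^4$.

**Type 2.** Take $(f_t,h_t)$ and $(f'_t,h'_t)$ for each product frame. Their inner products are within $35T^2\omega_1\omega$ of $\sigma_t^2$ and $\sigma_t'^2$, respectively. Hence
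$$\Sigma_2\ge\omega_2^2-K\omega_1\omega.$$

**Type 3.** Take $\big(f'_t,\ h_{\bar t}/(p_t^\top q_{\bar t})\big)$ for each product frame. The vectors $f'_t$ and $h_{\bar t}$ are within $5T(\omega_1+\omega_2)$ of $\zeta_tp_t$ and $\zeta_{\bar t}q_{\bar t}$, and $|p_t^\top q_{\bar t}|\ge1/(3T)$. So the inner product of the pair is within $105T^3(\omega_1+\omega_2)\omega$ of $\zeta_t\zeta_{\bar t}$. Since the entries of $D$ are at most $3$,
$$|\zeta_t-\zeta_{\bar t}|\le3\rho\big(|\sigma_t-\sigma_{\bar t}|+|\sigma'_t-\sigma'_{\bar t}|\big)\le\omega_2.$$
Hence
$$\Sigma_3\ge\omega_3^2-K(\omega_1+\omega_2)\omega.$$

**Combining the three types.** Multiply the vectors $h$ of type 2 by $\lambda_2=K^2+1$, and those of type 1 by $\lambda_1=K^2(\lambda_2+1)^2+1$. Using $y\omega\le y^2+\omega^2/4$ twice, we get
$$\operatorname{tr}(FH^\top)\ge\lambda_1\omega_1^2+\lambda_2\omega_2^2+\omega_3^2-K(\lambda_2+1)\omega_1\omega-K\omega_2\omega\ge\omega^2/2.$$
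The norm bounds above also give $\|F\|_F\le K\omega$ and $\|H\|_F\le\lambda_1K\omega$. Take $K'=\lambda_1K^2$. ∎

**Theorem 2.** *$\ell_1$-LRA of $n\times n$ matrices with $r=n-2$ is $\exists\mathbb R$-complete.*

*Proof.* For membership, write $M-E$ as a product of two matrices with inner dimension $r$, and introduce a variable bounding each $|E_{ij}|$.

For hardness, take an instance of (P1) and the data of Lemma 3. Define $M$ by (2.2) with
$$\alpha=\frac{\delta}{2K'\|A\|_1\|B\|_1},\qquad Q=R-\alpha AB^\top,\qquad C=\begin{pmatrix}1&2|P|\rho\xi^2\\0&1\end{pmatrix}.$$
Then $\|Q\|_\infty\le\delta$, and $M$ is computable in polynomial time. We claim that $\operatorname{opt}_{n-2}(M)\le2$ if and only if (P1) has a solution.

Let $D\in\mathcal D$. Since $\|G\|_2\le4$, we have $\|\alpha B^\top GA\|_2\le1/(8K')$. Hence $W=(I+\alpha B^\top GA)^{-1}$ exists, and $\|W-I\|_2\le1/(4K')$. From $I-QD=(I+\alpha AB^\top G)(I-RD)$ and the Woodbury identity,
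$$D(I-QD)^{-1}=G-\alpha\,GAWB^\top G.$$
Since $\operatorname{tr}\sum_tX_t=\operatorname{tr}D$, Lemma 3 gives
$$\Phi(D)=\sum_tX_t-\alpha FWH^\top,\qquad \psi(D)=\alpha\operatorname{tr}(FWH^\top)\ge\alpha\omega^2/4.$$
If $D$ is consistent, then $FWH^\top=0$. By Lemma 2, the feasible matrices of norm at most $2$ are therefore exactly the matrices $\tilde D$ with $D$ consistent and
$$\sum_tX_t=C. \tag{3.2}$$

The $(1,2)$ entry of $p_tq_t^\top$ exceeds its $(2,1)$ entry by $1$. So if $D$ is consistent with a vector $x$, the same difference for $\sum_tX_t$ is $2|P|\rho\xi x_0$. Equation (3.2) then forces $x_0=\xi$, and $x/\xi$ solves (P1).

Conversely, let $x$ solve (P1), and fill frames $1,\dots,T-1$ consistently with $\xi x$. These frames satisfy $\|X_t\|_2\le3\xi$, so $S=\sum_{t=1}^{T-1}X_t$ has $\|S\|_\infty\le1/3$. By the preceding calculation, $C-S$ is symmetric. Its diagonal entries are at least $2/3$, and its off-diagonal entries equal $-S_{21}$. Lemma 1 supplies values for frames $0$ and $T$ such that (3.2) holds. The resulting $D$ has trace $2$ and is consistent. ∎

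**Corollary 1.** *For every real algebraic number $\theta$, there is a square rational matrix such that the entries of each of its optimal corank-two approximations generate a field containing $\theta$.*

*Proof.* By [2, Corollary 2], there is a solvable instance of ETR-INV with no solution over any field that does not contain $\theta$. For the corresponding $M$, every optimal $E$ has a solution, scaled by the rational number $\xi$, among its diagonal entries. ∎

## 4 Approximation in fixed corank

The notation of this section is independent of Sections 2 and 3. Assume $m\le n$ and fix $k\ge2$. We have $\operatorname{rank}(M-E)\le m-k$ if and only if $AE=AM$ for some $A=(a_1,\dots,a_m)\in\mathbb R^{k\times m}$ of rank $k$. Such an $A$ defines a norm
$$\|b\|_A=\min\{\|z\|_1:Az=b\},$$
whose unit ball is $K_A=\operatorname{conv}(\pm a_1,\dots,\pm a_m)$. Therefore
$$\operatorname{opt}_{m-k}(M)=\min_A\sum_j\|AM(:,j)\|_A. \tag{4.1}$$
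We call the sum the *cost* of $A$. It is unchanged when $A$ is multiplied on the left by an invertible matrix.

For $k=1$, the ball $K_A$ is a segment determined by one column, which explains the algorithm of [8]. For larger $k$, a few columns determine it approximately. We use the theorem of Bronshtein and Ivanov [7]: a convex body in the unit ball of $\mathbb R^k$ contains a polytope with $O_k(\eta^{-(k-1)/2})$ vertices at Hausdorff distance at most $\eta$ from it.

**Theorem 3.** *For fixed $k\ge2$ and rational $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution of corank-$k$ $\ell_1$-LRA can be found by solving $(m/\varepsilon)^{O_k(\varepsilon^{-(k-1)/2})}$ linear programs of polynomial size.*

*Proof.* Let $\eta=\varepsilon/7$, and let $A$ be optimal in (4.1). Choose a set $S_0$ of $k$ columns with largest absolute determinant, and normalize so that $A_{S_0}=I$. By Cramer's rule, $\|A\|_\infty\le1$. Hence $K_A$ lies between the Euclidean balls of radii $1/\sqrt k$ and $\sqrt k$. The theorems of Bronshtein–Ivanov and Carathéodory then give a set $S\supseteq S_0$ of $O_k(\eta^{-(k-1)/2})$ columns such that $K_A\subseteq(1+\eta)K_{A_S}$.

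Round the entries of $A_S$ to multiples of $1/\lceil k/\eta\rceil$, obtaining $\hat A$ with $\hat A_{S_0}=I$. The algorithm enumerates all candidates for $(S_0,S,\hat A)$. For each, it solves the linear program
$$\min_{A',F}\ \|F\|_1\quad\text{such that}\quad A'M=\hat AF,\quad A'_{S_0}=I,\quad \|a'_i-\hat a_i\|_1\le\eta\ \ (i\in S).$$

Under these constraints $\|(\hat A-A'_S)z\|_1\le\eta\|z\|_1$ for all $z$, and both matrices contain the identity. So a combination of the columns of either matrix can be rewritten as a combination of the columns of the other, increasing the $\ell_1$-norm of the coefficients by a factor at most $1+\eta$.

Every feasible point therefore yields $E$ with $A'E=A'M$ and $\|E\|_1\le(1+\eta)\|F\|_1$. For the correct candidate, taking $A'=A$ shows that the program has value at most $(1+\eta)^2\operatorname{opt}_{m-k}(M)$. Finally, $(1+\eta)^3\le1+\varepsilon$. ∎

For the lower bound, we force $K_A$ to make a separate choice in each of about $\varepsilon^{-(k-1)/2}$ directions. We describe these choices by a game. The use of games with fingerprints follows Karthik, Laekhanukit and Manurangsi [12]. Starting from the linear systems of [6] to obtain a tight parameterized lower bound follows Gupta, Lin and Zheng [10].

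A *$t$-player game* consists of finite sets $\Omega$ and $\Sigma$, nonempty lists $L_1,\dots,L_t$ of functions $\Omega\to\Sigma$, and a set $J\subseteq\Omega\times\Sigma^t$ of accepted pairs. For each $c\in\Omega$, the set $J_c$ of accepted pairs with first coordinate $c$ must be nonempty. The *defect* of the game is
$$d=\min_{s_1\in L_1,\dots,s_t\in L_t}\ \frac1{|\Omega|}\sum_{c\in\Omega}\ \min_{(c,w)\in J_c}\frac{|\{p:w_p\ne s_p(c)\}|}{t}.$$

**Lemma 4.** *Fix $k\ge2$ and $t\ge k$. There is a rational $\beta=\Omega_k(t^{-2/(k-1)})$ such that every $t$-player game can be transformed in polynomial time into a rational matrix $M$, with $m\le n=|J|+|\Omega|+t+\sum_p|L_p|$, satisfying*
$$\operatorname{opt}_{m-k}(M)\ge2+\beta d/2,$$
*with equality if $d=0$. The entries of $M$ have $O_{k,t}(1+\log|\Omega|)$ bits.*

*Proof.* The part of the unit sphere of $\mathbb R^k$ with first coordinate in $(\frac12,\frac34)$ contains $t$ rational points $u_1,\dots,u_t$ at pairwise distance $\Omega_k(t^{-1/(k-1)})$. Their inner products are at least $-\frac12$. We can thus choose $\beta\le1/200$ of the stated order with $|u_p^\top u_q|\le1-13\beta$ for $p\ne q$.

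Let $m=k+|J|+\sum_p|L_p|$. Name the columns of the unknown matrix $A$ as follows:
$$g_1,\dots,g_k;\qquad \beta y_j\quad(j\in J);\qquad v_{p,s}\quad(1\le p\le t,\ s\in L_p).$$
Let $A_0=(g_1,\dots,g_k)$ and $J_{p,s}=\{(c,w)\in J:w_p\ne s(c)\}$. Define $M$ by requiring the columns of $AM$ to be the following linear combinations of the columns of $A$:

1. $y_j$, for $j\in J$;
2. $\rho_c/\beta$, where $\rho_c=\sum_{j\in J_c}y_j-g_1/|\Omega|$, for $c\in\Omega$;
3. $A_0u_p/t$, for $1\le p\le t$;
4. $\sigma_{p,s}/\beta$, where $\sigma_{p,s}=v_{p,s}-A_0u_p+\beta\sum_{j\in J_{p,s}}y_j$, for all $p$ and $s\in L_p$.

Suppose $d=0$, attained by $s_1,\dots,s_t$. Take $A_0=I$. Let $y_j=e_1/|\Omega|$ for the pairs $j=(c,(s_p(c))_p)$, and $y_j=0$ otherwise. Choose each $v_{p,s}$ so that $\sigma_{p,s}=0$. Then all $\rho_c$ vanish and $v_{p,s_p}=u_p$, so the cost is at most $2$.

For the lower bound, it suffices to consider $A$ of cost at most $3$.

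**Normalization.** We have $\sum_j\|y_j\|_A\le3$ and $\|\sigma_{p,s}\|_A\le3\beta$. Hence $\|v_{p,s}-A_0u_p\|_A\le6\beta$. With $\mathbb B$ the Euclidean unit ball, it follows that $K_A\subseteq A_0\mathbb B+6\beta K_A$. Comparing support functions gives $K_A\subseteq2A_0\mathbb B$. So $A_0$ is invertible, and we may assume $A_0=I$. Then
$$\|b\|_2\le2\|b\|_A\ \text{ for all }b,\qquad\|\beta y_j\|_2\le6\beta,\qquad\|v_{p,s}-u_p\|_2\le12\beta. \tag{4.2}$$

**Columns of types 1 and 2.** By (4.2), the norm $|b_1|+\frac18\|(b_2,\dots,b_k)\|_2$ is at most $1$ on every column of $A$. It is therefore a lower bound on $\|b\|_A$. With $z'_j=\max(e_1^\top y_j,0)$, we obtain
$$\|y_j\|_A\ge e_1^\top y_j+\tfrac18\|y_j-z'_je_1\|_2.$$
Let $\Delta'=\sum_j\|y_j-z'_je_1\|_2$ and $\rho=\sum_c\|\rho_c\|_2$. The columns of types 1 and 2 cost at least
$$1-\rho+\Delta'/8+\rho/(2\beta)\ \ge\ 1+\rho+\Delta'/8.$$
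The sums $\sum_{j\in J_c}z'_j$ deviate from $1/|\Omega|$ by at most $\Delta'+\rho$ in total. So there is $z\ge0$ with $\sum_{j\in J_c}z_j=1/|\Omega|$ for all $c$ and $\|z-z'\|_1\le\Delta'+\rho$. Put $\Delta=\sum_j\|y_j-z_je_1\|_2$. Then $\Delta\le2\Delta'+\rho$, and these columns cost at least $1+\Delta/16$.

**Columns of types 3 and 4.** Let
$$d_p=\min_{s\in L_p}\sum_{j\in J_{p,s}}z_j\in[0,1],\qquad \sigma=\max_{p,s}\|\sigma_{p,s}\|_2.$$
By the definition of the defect, $\frac1t\sum_pd_p\ge d$. For $s\in L_p$,
$$0\le u_p^\top v_{p,s}\le\pi_p:=1+\sigma+\beta\Delta-\beta d_p/2.$$
Every other column $a$ of $A$ has $|u_p^\top a|\le1-\beta\le\pi_p$, by (4.2) and the choice of the $u_p$. Thus $\|u_p\|_A\ge1/\pi_p\ge2-\pi_p$. The columns of type 3 therefore cost at least $1+\beta d/2-\sigma-\beta\Delta$. Those of type 4 cost at least $\sigma/(2\beta)\ge\sigma$.

The total cost is at least $2+\beta d/2+(\frac1{16}-\beta)\Delta\ge2+\beta d/2$. ∎

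The Exponential Time Hypothesis (ETH) states that, for some $\lambda>0$, 3SAT on $\nu$ variables cannot be solved in time $O(2^{\lambda\nu})$. We use the following theorem of Bitansky, Harsha, Ishai, Rothblum and Wu [6]; see also [3, Section 1]. For some constants $\theta,\eta>0$, 3SAT reduces in polynomial time to the problem below, with $\mu$ linear in the size of the formula.

> **(P2)** Given $\mu$ linear equations over $\mathbb F_2$, decide whether some assignment violates at most $\theta\mu$ of them, or every assignment violates at least $(\theta+\eta)\mu$ of them.

By the sparsification lemma [11], ETH then gives a constant $\lambda>0$ such that (P2) cannot be solved in time $O(2^{\lambda\mu})$.

**Theorem 4.** *Assume ETH and fix $k\ge2$. There is $c_k>0$ such that, for every sufficiently small fixed $\varepsilon>0$, the optimal value of corank-$k$ $\ell_1$-LRA cannot be approximated within $1+\varepsilon$ in time*
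$$O\big(N^{\,c_k\varepsilon^{-(k-1)/2}}\big),$$
*where $N$ is the bit length of the input.*

*Proof.* Fix $t\ge k$, and take an instance of (P2) with $\mu\ge t$. The violation patterns of all assignments form an affine space $V\subseteq\mathbb F_2^\mu$. Split the coordinates into $t$ blocks of size at most $\lceil\mu/t\rceil\le2\mu/t$. For each $B\subseteq\{1,\dots,t\}$, Gaussian elimination describes the projection of $V$ onto the blocks in $B$ by a system of $\mu$ equations, some possibly trivial:
$$\sum_{p\in B}H_{B,p}\,s_p=b_B. \tag{4.3}$$
Put $H_{B,p}=0$ for $p\notin B$.

Let $\Omega$ be a field of characteristic two with $2^{t+1}\mu\le|\Omega|<2^{t+2}\mu$, and let $\Sigma=\Omega^{2^t}$. For $c\in\Omega$ and $y\in\mathbb F_2^\mu$, let $\phi_c(y)=\sum_iy_ic^{i-1}$. A vector $s$ on block $p$ defines the function
$$s(c)=\big(\phi_c(H_{B,p}\,s)\big)_B\in\Sigma.$$
Accept $(c,w)$ if $\sum_{p\in B}w_{p,B}=\phi_c(b_B)$ for all $B$. The blocks of any element of $V$ give an accepted pair for every $c$, so each $J_c$ is nonempty.

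For each tuple of nonnegative integers $(h_1,\dots,h_t)$ with sum at most $\theta\mu$, form the game in which $L_p$ lists the vectors on block $p$ of Hamming weight at most $h_p$. In the first case of (P2), one of these games has defect zero.

In the second case, consider any of the games and any $s_p\in L_p$. Call $B$ *large* if $|B|>(1-\eta/2)t$. The system (4.3) fails for every large $B$, since otherwise $V$ would contain a vector of weight less than $(\theta+\eta)\mu$. Its image under $\phi_c$ then holds for fewer than $\mu$ values of $c$. So for at least half of all $c$, the image fails for every large $B$. For such $c$, the set of players on which an accepted $w$ agrees with $(s_p(c))_p$ is not large. Hence $d\ge\eta/4$.

Apply Lemma 4 to each of the at most $(\mu+1)^t$ games. Each matrix has bit length at most $2^{2\mu/t}\mu^{O_{k,t}(1)}$, and its explicit description allows it to be written down in that time. A $(1+\varepsilon)$-approximation decides (P2) whenever $\varepsilon<\beta\eta/16$.

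For small $\varepsilon$, this inequality holds for some $t=\Omega_k(\varepsilon^{-(k-1)/2})$ with $t\ge\max(k,4/\lambda)$. An algorithm running in time $O(N^{\lambda t/4})$ would then solve (P2) in time $2^{\lambda\mu/2}\mu^{O_{k,t}(1)}$, contradicting ETH. ∎

## 5 Intermediate ranks

The remaining ranks follow by padding. Large diagonal entries were used for this purpose in [15]. We need the following exact version.

**Lemma 5.** *Let $M'$ be obtained from $\operatorname{diag}(M,\lambda I_h)$, with $\lambda>\|M\|_1$, by appending any number of zero rows and columns. Then $\operatorname{opt}_{r+h}(M')=\operatorname{opt}_r(M)$.*

*Proof.* Zero rows and columns do not affect the optimal value, so we omit them. Clearly $\operatorname{opt}_{r+h}(M')\le\operatorname{opt}_r(M)<\lambda$.

Let $\begin{pmatrix}E&X\\Y&Z\end{pmatrix}$ be an optimal correction of $M'$. Then $\|Y\|_1+\|Z\|_1<\lambda$, so $\lambda I-Z$ is invertible. The Schur complement $M-E-X(\lambda I-Z)^{-1}Y$ has rank at most $r$. Since $\|\cdot\|_1$ is submultiplicative, the Neumann series gives
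$$\|X(\lambda I-Z)^{-1}Y\|_1\le\frac{\|X\|_1\|Y\|_1}{\lambda-\|Z\|_1}\le\|X\|_1.$$
Hence $\operatorname{opt}_r(M)\le\|E\|_1+\|X\|_1\le\operatorname{opt}_{r+h}(M')$. ∎

**Theorem 5.** *Let $r(n)$ be computable in time polynomial in $n$, with $1\le r(n)\le n-2$ for all large $n$. Then $\ell_1$-LRA of $n\times n$ matrices with $r=r(n)$ is NP-hard. If also $r(n)\ge n^c$ for some $c>0$ and all large $n$, it is $\exists\mathbb R$-complete.*

*Proof.* From a 3SAT formula, construct an equivalent rank-one instance by [9, Theorem 3], and an equivalent square corank-two instance by Theorem 1. Let $b$ be a sufficiently large polynomial bound on their dimensions, and put $n=2b$.

If $r(n)<b$, apply Lemma 5 to the rank-one instance with $h=r(n)-1$. Otherwise, apply it to the corank-two instance, choosing $h$ so that the order becomes $r(n)+2\le n$. In both cases, complete the matrix with zeros to order $n$.

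For the last claim, start from Theorem 2, choose $n$ polynomial in $b$ with $n^c\ge b$, and use the second padding. ∎

## 6 Conclusion and Future Work

The results above locate the limits of the hardness theorem of [9].

- For square matrices, NP-hardness extends to every rank from $1$ to $n-2$. Corank one is the only nontrivial exception.
- Every fixed corank $k\ge2$ is $\exists\mathbb R$-complete, and optimal solutions can have arbitrarily large algebraic degree.
- For fixed corank, no constant-factor inapproximability holds unless $\mathrm P=\mathrm{NP}$. Under ETH, the best exponent of a $(1+\varepsilon)$-approximation is $\Theta_k(\varepsilon^{-(k-1)/2})$.

Two restrictions are not covered. The matrices in Theorem 4 are rectangular, and square matrices might admit a smaller exponent. Also, the reduction of [9] uses only the entries $\pm1$, whereas ours use entries of different magnitudes. We do not know whether corank two remains hard for $\{-1,+1\}$ matrices.
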